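# Optimal Wiring of Federated Learning on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel and sequential federated learning (PFL and SFL) are two ways of wiring together the same operations: local training and model averaging. We ask which wiring is best when each client can be visited a limited number of times and the number of sequential stages is bounded. For strongly convex objectives, we determine the optimal heterogeneity error over all wirings. The result is tight up to constants when the visit budgets take at most two values, and up to logarithmic factors in general. With equal budgets, no wiring improves on SFL, and about $\sqrt M$ stages per round, for $M$ clients, are necessary and sufficient to match it. With unequal budgets, PFL, SFL and all their cohort hybrids can be polynomially suboptimal. If only $k$ clients are scarce, the factor $1/M$ in the SFL bound improves to $\min\{1/M,\ k^2/M^2,\ \kappa k^3/M^3\}$, where $\kappa$ is the condition number, and all three regimes are tight.

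## 1 Introduction

In PFL, clients train copies of one model and a server averages the results (McMahan et al., 2017). In SFL, the model moves from client to client. Li and Lyu (2023) compared the two with every client visited $R$ times. In the strongly convex case, their heterogeneity term is of order $1/R^2$ for PFL and $1/(MR^2)$ for SFL. SFL obtains this gain with $M$ times as many sequential stages.

Many other arrangements use the same operations, including parallel chains, hierarchies, gossip and asynchronous mixing. This suggests a question:

> *Among all ways of passing and averaging locally trained models, which one handles heterogeneity best?*

**Setup.** The objective is $F=\frac1M\sum_{m=1}^M F_m$ with $M\ge2$. Its minimizer is $x^*$, and the initial model satisfies $\|x_0-x^*\|\le D$.

**Update rule of a wiring.** A pool of models initially contains $x_0$. A *visit* selects a client, a convex combination of pool models and a learning rate $\eta\in(0,1/L]$, where $L$ is the smoothness constant. The client runs $K\ge2$ SGD steps with rate $\eta$ from that combination, and the result joins the pool. The output is any convex combination of pool models.

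The model $x_0$ has depth zero. The depth of a result is one more than the largest depth used in its input. A wiring is *admissible* if all depths are at most $H$ and client $m$ is visited at most $R_m$ times. We label the clients so that $R_1\le\dots\le R_M$.

A wiring is *single-model* if it maintains one global model, and each stage replaces it by a convex combination of itself and results of visits started from it. This covers PFL, SFL and FedAvg with any rule for choosing cohorts.

**Update rule of slow-release FL (Algorithm 1).** Replace $R_m$ by $\min\{R_m,H\}$, and round $H$ and all budgets down to powers of two. There are $R_1$ rounds of $T=H/R_1$ stages. A parameter $0\le k<M$ divides the clients into two groups.

- A *stored* client $m\le k$ is visited every $T_m=H/R_m$ stages, starting at stage $0$. A visit borrows mass $\theta_m=\frac1{8k}+\frac1{8m(1+\ln M)}$. It repays this in $T_m$ equal instalments, starting in the same stage.
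- The $n=M-k$ *rotating* clients have $T_m=T_0:=H/R_{k+1}$. In each block of $T_0$ stages they are put in a fresh uniformly random order, and the $l$-th is visited at stage $\lfloor(l-1)T_0/n\rfloor$ of the block. A visit borrows mass $\theta_m=1/(4\lceil n/T_0\rceil)$ and repays it in the same stage.

For an effective learning rate $\gamma$, set $w_m=T_m/(MT)$ and $h_m=\gamma w_m/\theta_m$.

> **Algorithm 1: Slow-release FL (one round)**
>
> The server holds its model with mass $1$. For $t=0,\dots,T-1$:
>
> 1. Each client $m$ due at stage $t$ borrows mass $\theta_m$ from the server. It runs $K$ steps from the server model $x_t$ with rate $h_m/K$.
> 2. Each visit with unpaid mass repays one instalment, in the form of its trained model.
> 3. The server sets $x_{t+1}$ to the mass-weighted average of the instalments and its remaining mass of $x_t$.

The outstanding mass never exceeds $1/2$, so every combination is convex. The server keeps the trained models, so an instalment needs no further visit.

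## 2 Contributions

**Brief literature review.** The closest lower bounds fix the wiring. Karimireddy et al. (2020) and Woodworth et al. (2020) treat PFL. Li and Lyu (2025) treat SFL with uniform shuffling and a constant learning rate. For $K=1$, Cha et al. (2023) allow arbitrary permutations along one chain and obtain order $1/(M^2R^2)$. Woodworth et al. (2018) study computation graphs through their size and depth, for unrestricted algorithms with a common data distribution.

Cyclic and reshuffled cohorts are analyzed by Cho et al. (2023), Malinovsky et al. (2023) and Li et al. (2025). With $k=0$, Algorithm 1 is a method of this kind, and we claim no novelty for that case. Reuse of a client's last contribution appears in Mishchenko et al. (2018) and Gu et al. (2021). The mass bookkeeping comes from push-sum (Kempe et al., 2003). Our hard objectives turn fluctuation into bias through a change of curvature, an idea used by Rajput et al. (2020) and Glasgow et al. (2022).

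**Challenges.**

- A general wiring has no single trajectory. It can save a model and later use it to cancel another model's drift. We control the whole pool through convex sets that local training cannot leave.
- The usual mean-square measure of client drift overcharges rare clients. The sharp bound requires a first-moment measure on up to $M/\kappa$ of them.

**Contributions.**

- We prove a convergence bound for Algorithm 1 under arbitrary budgets (Theorem 1).
- We prove a lower bound for all wirings, including those chosen with full knowledge of the objectives (Theorem 2). It matches the heterogeneity term of Theorem 1.
- We show that single-model wirings can miss the optimum by a factor of order $\max\{M,M^2/\kappa\}$ (Theorem 3).

## 3 Convergence theory

**Notations.** The symbols $O,\Omega,\Theta,\lesssim,\gtrsim$ hide absolute constants only. Let $\kappa=L/\mu$ and

$$
\varphi_k=\min\Big\{\frac1M,\ \frac{k^2}{M^2},\ \frac{\kappa k^3}{M^3}\Big\},
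\qquad
\mathcal E=\frac1{H^2}+\max_{1\le k\le M}\frac{\varphi_k}{R_k^2}.
$$

### 3.1 Assumptions

We use the strongly convex setting of Li and Lyu (2023).

**Assumption 1.** Every $F_m$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2.** Given the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$.

**Assumption 3.** $\frac1M\sum_m\|\nabla F_m(x^*)\|^2\le\zeta_*^2$.

### 3.2 Convergence analysis of general wirings

**Theorem 1.** There are absolute constants $C,c>0$ with the following property. Let Assumptions 1–3 hold and let $R:=\min\{R_1,H\}\ge C\kappa$. With suitable $k$ and learning rates, Algorithm 1 is admissible, and a weighted average $\bar x$ of its server models satisfies

$$
\mathbb E F(\bar x)-F(x^*)=O\left(\frac{\sigma^2}{\mu MKR}
+\ell\,\frac{L}{\mu^2}\Big(\zeta_*^2+\frac{\sigma^2}{K}\Big)\mathcal E
+\mu D^2e^{-cR/\kappa}\right).
$$

Here $\ell=1$ if the budgets take at most two values, and $\ell=(1+\ln M)^3$ in general.

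**Theorem 2.** Let $\kappa\ge4$ and $R_1,H\ge\kappa$. There is an instance in dimension at most $M$, satisfying Assumptions 1–3 with $\sigma=0$, on which the output $\hat x$ of every admissible wiring obeys

$$
F(\hat x)-F(x^*)=\Omega\left(\min\Big\{\mu D^2,\ \frac{L\zeta_*^2}{\mu^2}\,\mathcal E\Big\}\right).
$$

The instance is fixed before the wiring is chosen. The clients, weights, learning rates and numbers $K\ge2$ of local steps may all change from visit to visit.

**Theorem 3.** Let $\kappa\ge4$ and $R\ge\kappa$. There is a two-dimensional instance, satisfying Assumptions 1–3 with $\sigma=0$, on which every single-model wiring that visits client 1 at most $R$ times obeys

$$
F(\hat x)-F(x^*)=\Omega\left(\min\Big\{\mu D^2,\ \frac{L\zeta_*^2}{\mu^2MR^2}\Big\}\right).
$$

This holds at any depth and with any number of visits to the other clients.

### 3.3 PFL and SFL vs. the optimal wiring

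**Table 1.** Heterogeneity terms for large $R$, in units of $L\zeta_*^2/\mu^2$.

| Method | Depth | Term |
|---|---|---|
| *Every client has budget $R$* | | |
| PFL (Li and Lyu, 2023) | $R$ | $1/R^2$, up to logarithms |
| SFL (Li and Lyu, 2023) | $MR$ | $1/(MR^2)$, up to logarithms |
| Optimal wiring | $H$ | $\Theta\big(1/H^2+1/(MR^2)\big)$ |
| *Only $k\ge1$ clients are limited to $R$ visits* | | |
| Any single-model wiring | unrestricted | $\Omega\big(1/(MR^2)\big)$ |
| Optimal wiring | unrestricted | $\Theta(\varphi_k/R^2)$ |

With equal budgets, PFL is optimal for its depth and SFL is optimal for its number of visits. However, SFL is $\sqrt M$ times deeper than necessary.

With unequal budgets, stored models help when

$$
k\ll\max\{M^{1/2},\ M^{2/3}\kappa^{-1/3}\}.
$$

In a single-model wiring, a scarce client's contribution arrives all at once, and the other clients then train from a displaced model. Gradual release removes this displacement. Its cost is that $k$ stored models share one unit of mass, so each needs a local learning rate about $k$ times larger. The resulting local drift gives the terms $k^2/M^2$ and $\kappa k^3/M^3$. By Theorem 2, nothing improves on the better of storing and rotating.

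For example, let one client have budget $R$ and let $\kappa$ be constant. If the others have budget $MR$ and $H=M^{3/2}R$, the optimal term is $1/(M^3R^2)$. Single-model wirings with the same resources remain at $1/(MR^2)$ or worse.

**Limitations.** The lower bounds concern local training followed by convex averaging. They exclude control variates, server extrapolation and $K=1$. Some such restriction is needed, since noiseless PFL with $K=1$ is gradient descent. We claim tightness only for the heterogeneity term.

## 4 Conclusion

We have determined how visit budgets and depth limit methods that pass and average locally trained models. The SFL rate is optimal under equal budgets, while a small group of scarce clients can require a different wiring. Open problems include removing the logarithmic gap for general budgets and treating general convex and non-convex objectives.

# Appendix

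## A Proof of Theorem 1

Condition on the model $x$ at the start of a round, and let $x^+$ be the model at its end. Write $d=\|x-x^*\|$, $\Delta=F(x)-F(x^*)$ and $|\cdot|_2=(\mathbb E\|\cdot\|^2)^{1/2}$. Smoothness and convexity give

$$
\|\nabla F(x)\|^2\le2L\Delta,\qquad
Z^2:=\frac1M\sum_m\|\nabla F_m(x)\|^2\le2\zeta_*^2+4L\Delta. \tag{1}
$$

Index the visits of the round by their places $i$ in the schedule. The stage $t_i$ and the parameters $w_i,h_i$ are then deterministic, although the client $m_i$ may be random. Each client's weights $w_i$ sum to $1/M$. Since $\theta_m\ge1/(8M)$, we have $h_i\le8\gamma$.

Let $y_{i,j}$, $0\le j<K$, be the local iterates, and put $e_i^2=\frac1K\sum_j\|y_{i,j}-x\|^2$. The visit returns $x_{t_i}-h_iG_i$, where

$$
G_i=\nabla F_{m_i}(x)+b_i+\xi_i,\qquad \|b_i\|\le Le_i.
$$

The noise averages $\xi_i$ have mean zero, are mutually orthogonal in mean square, and satisfy $|\xi_i|_2^2\le\sigma^2/K$.

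At the start of stage $t$, let $o_i(t)$ be the outstanding mass of visit $i$ and $f_i(t)$ the fraction it has repaid. Both are deterministic, and $\sum_io_i(t)\le1/4$. We have

$$
\Big(1-\sum_io_i(t)\Big)x_t+\sum_io_i(t)\,x_{t_i}=x-\gamma\sum_iw_if_i(t)G_i. \tag{2}
$$

Indeed, borrowing does not change the left side, and repaying mass $\nu$ changes it by $-\nu h_iG_i$. All mass is repaid by the end of the round, so $x^+=x-\gamma\sum_iw_iG_i$.

Fix a set $J$ of at most $M/\kappa$ stored clients, and let $I$ be the set of their visits. Define the client drift $E$ by

$$
E^2=\max\Big\{\sum_{i\notin I}w_i|e_i|_2^2,\ \ \kappa\Big(\sum_{i\in I}w_i|e_i|_2\Big)^2\Big\}.
$$

In particular, $\sum_iw_i|e_i|_2\le2E$.

### A.1 Finding the recursion

**Lemma 1.** If $\gamma\le1/(16L)$, then

$$
\mathbb E\|x^+-x^*\|^2\le\Big(1-\frac{\mu\gamma}4\Big)d^2-\frac32\gamma\Delta+7L\gamma E^2+\frac{3\gamma^2\sigma^2}{MK}.
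$$

*Proof.* For every $y$,

$$
\langle\nabla F_m(y),x-x^*\rangle\ge F_m(x)-F_m(x^*)+\frac\mu4d^2-L\min\{\|y-x\|^2,\ d\|y-x\|\}.
$$

The bound with $\|y-x\|^2$ is the perturbed strong convexity inequality of Karimireddy et al. (2020), restated as Lemma 2 in Li and Lyu (2023). The other follows from strong convexity at $x$ and the Lipschitz continuity of $\nabla F_m$.

Use the first bound outside $I$ and the second on $I$. Then

$$
\mathbb E\Big\langle\sum_iw_iG_i,\ x-x^*\Big\rangle
\ge\Delta+\frac\mu4d^2-LE^2-\frac{LdE}{\sqrt\kappa}
\ge\Delta+\frac\mu8d^2-3LE^2.
$$

Since $\sum_iw_i^2\le1/M$, we also have

$$
\Big|\sum_iw_iG_i\Big|_2^2\le3\Big(2L\Delta+4L^2E^2+\frac{\sigma^2}{MK}\Big).
$$

Expanding $\|x^+-x^*\|^2$ proves the claim. ∎

### A.2 Bounding the client drift

Set

$$
\hat h^2=\max_{m\notin J}h_m^2+\frac\kappa M\sum_{m\in J}h_m^2,\qquad
w_0=\frac{T_0}{MT},\qquad
\vartheta=w_0\sqrt M+\frac{\hat h}\gamma,\qquad
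Y=Z+\frac\sigma{\sqrt K}.
$$

The number $\vartheta$ does not depend on $\gamma$ and is at most $13$.

**Lemma 2.** If $\gamma\le1/(16L)$, then $E\le8\gamma\big(\|\nabla F(x)\|+\sigma/\sqrt{MK}+\vartheta Y\big)$.

*Proof.* Let $X=\max_t|x_t-x|_2$ and $z_i=|\nabla F_{m_i}(x)|_2+\sigma/\sqrt K$. Then $\sum_iw_iz_i^2\le Y^2$. Unrolling the local steps gives

$$
|e_i|_2\le X+h_iz_i+h_iL|e_i|_2,
$$

so $|e_i|_2\le2X+2h_iz_i$. Apply Minkowski's inequality outside $I$. On $I$, apply Cauchy–Schwarz and $\sum_{i\in I}w_i\le1/\kappa$. This gives

$$
E\le2X+2\hat hY. \tag{3}
$$

To bound $X$, consider $\sum_iw_if_i(t)\nabla F_{m_i}(x)-\frac tT\nabla F(x)$. Stored clients contribute zero, because they repay evenly. Completed blocks of rotating clients also contribute zero.

Suppose $t'$ stages of the current block have passed, so that $n'=\lceil t'n/T_0\rceil$ of its visits are complete. Let $\pi$ be its order and $\bar g$ the mean gradient of the rotating clients at $x$. The expression equals

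$$
w_0\Big[\sum_{l\le n'}\big(\nabla F_{\pi_l}(x)-\bar g\big)+\Big(n'-\frac{t'n}{T_0}\Big)\bar g\Big].
$$

The sum has mean zero. By the variance formula for sampling without replacement, its second moment is at most $\sum_{m>k}\|\nabla F_m(x)-\bar g\|^2$. The other term has norm at most $\|\bar g\|$. Hence the bracket has second moment at most $MZ^2$.

Equation (2) now yields

$$
\frac34X\le\frac14X+\gamma\Big(\|\nabla F(x)\|+w_0\sqrt M\,Z+2LE+\frac\sigma{\sqrt{MK}}\Big).
$$

Substitute this into (3) and use $8\gamma L\le1/2$. ∎

### A.3 Tuning the learning rate

Combine Lemmas 1 and 2 with (1). For a large absolute constant $C_0$ and all $\gamma\le\gamma_0:=1/(C_0L)$,

$$
\mathbb E\|x^+-x^*\|^2\le\Big(1-\frac{\mu\gamma}4\Big)d^2-\gamma\Delta+c_1\gamma^2+c_2\gamma^3, \tag{4}
$$

where $c_1\lesssim\sigma^2/(MK)$ and $c_2\lesssim L\vartheta^2(\zeta_*^2+\sigma^2/K)$. All local learning rates are then at most $1/L$.

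We use a two-phase schedule in the manner of Stich (2019). Let $n_0=12/(\mu\gamma_0)$. For large enough $C$, the number of rounds satisfies $R_1\ge2n_0$. Use $\gamma_0$ in the first $R_1/2$ rounds. The expected squared distance is then at most

$$
D_1^2=D^2e^{-\mu\gamma_0R_1/8}+\frac4\mu(c_1\gamma_0+c_2\gamma_0^2).
$$

Index the remaining rounds by $j=n_0,n_0+1,\dots$, and use $\gamma=12/(\mu j)$. After multiplication by $j(j-1)(j-2)$, inequality (4) telescopes to

$$
\frac{12}\mu\sum_j(j-1)(j-2)\,\mathbb E\Delta_j
\le n_0^3D_1^2+O\Big(\frac{c_1R_1^2}{\mu^2}+\frac{c_2R_1}{\mu^3}\Big).
$$

Let $\bar x$ average the starting models of these rounds with weights $(j-1)(j-2)$. The weights sum to $\Omega(R_1^3)$. By convexity and $n_0\gamma_0=12/\mu$,

$$
\mathbb EF(\bar x)-F(x^*)\lesssim\mu D^2e^{-cR_1/\kappa}+\frac{c_1}{\mu R_1}+\frac{c_2}{\mu^2R_1^2}.
$$

### A.4 Choosing the stored clients

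The initial capping and rounding increase $\mathcal E$ by at most a constant factor. It remains to show $\vartheta^2/R_1^2\lesssim\ell\mathcal E$. Put $p_m=(MR_m\theta_m)^{-2}$ for $m\le k$. Rotating clients have $h_m/\gamma\le4/T+4w_0$, so

$$
\frac{\vartheta^2}{R_1^2}\lesssim\frac1{H^2}+\frac1{MR_{k+1}^2}
+\max_{m\le k,\ m\notin J}p_m+\frac\kappa M\sum_{m\in J}p_m. \tag{5}
$$

*At most two budget values.* Suppose $k'$ clients have the smallest budget. If $\varphi_{k'}=1/M$, take $k=0$. Otherwise take $k=k'$, so that $p_m\le64k^2/(M^2R_1^2)$. Choose $J=\{1,\dots,k\}$ if $k\le M/\kappa$, and $J=\emptyset$ otherwise. Since $\varphi_M=1/M$, the right side of (5) is $O(\mathcal E)$ in each case.

*General budgets.* Let $k$ be the number of indices with $\varphi_m<1/M$, and let $J=\{m\le k:m\le M/\kappa\}$. The second term of (5) equals $\varphi_{k+1}/R_{k+1}^2\le\mathcal E$. For $m\le k$,

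$$
p_m\le\frac{64(1+\ln M)^2m^2}{M^2R_m^2}
\le64(1+\ln M)^2\,\mathcal E\,\max\Big\{1,\frac M{\kappa m}\Big\}.
$$

Summing the harmonic series over $J$ bounds (5) by $O((1+\ln M)^3\mathcal E)$. ∎

## B Proofs of Theorems 2 and 3

### B.1 The hard objectives

Let $U$ be a Euclidean space. Take vectors $v_m\in U$ with sum zero and numbers $a_m\in[1,\kappa/4]$. Put $\lambda=L/4$ and $\omega_m=\sqrt{a_m\mu/\lambda}\le1$. Let $\mathcal C_m$ be the convex cone $\{(u,z)\in U\times\mathbb R:\|u\|\le\omega_mz\}$, and define

$$
F_m(u,z)=\lambda\|u\|^2+\frac\mu2z^2
+\frac{\lambda(1+\omega_m^2)}2\operatorname{dist}^2\big((u,z),\mathcal C_m\big)-\langle v_m,u\rangle.
$$

Half the squared distance to a closed convex set is convex and $1$-smooth, so Assumption 1 holds. The minimizer of $F$ is the origin. Assumption 3 holds if $\frac1M\sum_m\|v_m\|^2\le\zeta_*^2$.

Start from $x_0=(0,D)$ and write $s=z\sqrt{\mu/\lambda}$. For $z>0$, the distance term equals $\frac\lambda2(\|u\|-\omega_mz)_+^2$. A gradient step at client $m$ therefore keeps $s$ positive and satisfies

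$$
u^+=(1-\eta\alpha)u+\eta v_m,\qquad
s^+\ge qs+\eta\mu\sqrt{a_m}\,\|u\|. \tag{6}
$$

Here $\alpha\in[L/2,3L/4]$ depends on the point, and $q=1-2\eta\mu a_m$. Note that $q\ge1/2$ and $0\le1-\eta\alpha\le q\le1$.

Initially $s=2D/\sqrt\kappa$, and always $F-F(x^*)\ge Ls^2/8$. In each case below we choose $\epsilon\le2D/\sqrt\kappa$ and show that every pool model has $s\ge\epsilon/2$. The output then has error at least $L\epsilon^2/32$.

### B.2 Technical lemmas

Call $B:U\to\mathbb R$ a *barrier for client $m$* if

$$
B(u^+)\le qB(u)+\tfrac14\eta\mu\sqrt{a_m}\,\big(\|u\|+\|u^+\|\big) \tag{7}
$$

for all $u$, $\eta$ and $\alpha$ allowed in (6).

**Lemma 3.** If $B$ is a barrier for client $m$, every visit to $m$ preserves the inequality $s\ge B(u)$.

*Proof.* Let $(u_j,s_j)$, $0\le j\le K$, be the iterates, and put $W=\sum_{j<K}q^{K-1-j}\|u_j\|$. By (6),

$$
s_K\ge q^Ks_0+\eta\mu\sqrt{a_m}\,W.
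$$

Since $K\ge2$, we have $\eta\|v_m\|\le\|u_{K-1}\|+\|u_{K-2}\|$. Hence

$$
\|u_K\|\le2\|u_{K-1}\|+\|u_{K-2}\|\le2W,
\qquad
\sum_{j<K}q^{K-1-j}\|u_{j+1}\|\le3W.
$$

Iterating (7) gives $B(u_K)\le q^KB(u_0)+\eta\mu\sqrt{a_m}\,W$. ∎

If $B$ is convex, averaging also preserves $s\ge B(u)$.

**Lemma 4.** Let $U=\mathbb R$, $a_m=1$ and $0<\epsilon\le|v_m|/(64L)$. Put $\tau=4\mu\epsilon/|v_m|$ and $r=64\epsilon$.

(a) Suppose $B$ is $\tau$-Lipschitz, has slope $-\tau\operatorname{sign}(v_m)$ on $[-r,r]$, and satisfies $B(0)\le2\epsilon$. Then $B$ is a barrier for client $m$.

(b) A visit starting with $s\ge\Lambda$, where $\Lambda\le\epsilon$, ends with $s\ge\Lambda-2\tau r=\Lambda-512\mu\epsilon^2/|v_m|$.

*Proof.* Since $\tau\le1/(16\kappa)$,

$$
(1-q)B(u)\le\eta\mu\big(4\epsilon+|u|/16\big),\qquad
\tau\eta\alpha|u|\le\eta\mu|u|/16.
$$

If $u,u^+\in[-r,r]$, the shift $\eta v_m$ lowers $B$ by $4\eta\mu\epsilon$. Thus $B(u^+)-qB(u)\le\eta\mu|u|/8$. Otherwise, Lipschitz continuity gives

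$$
B(u^+)-qB(u)\le\eta\mu\big(8\epsilon+|u|/8\big),
$$

and $8\epsilon\le(|u|+|u^+|)/8$. This proves (a).

For (b), apply Lemma 3 to the function that has the prescribed slope on $[-r,r]$, is constant on each side of that interval, and has maximum $\Lambda$. ∎

### B.3 Proof of Theorem 2

It suffices to construct an instance for each term of $\mathcal E$ and use the one for the largest term.

**The depth term.** Take $U=\mathbb R$ and all $a_m=1$. Split the clients into pairs with $v_m=\pm\zeta_*/2$, using one triple $(\zeta_*,-\zeta_*/2,-\zeta_*/2)$ if $M$ is odd. Set

$$
\epsilon=\min\Big\{\frac{2D}{\sqrt\kappa},\ \frac{\zeta_*}{2^{11}\mu H}\Big\}.
$$

Lemma 4 applies because $H\ge\kappa$. By induction, every model of depth at most $j\le H$ has $s\ge\epsilon-2^{10}j\mu\epsilon^2/\zeta_*\ge\epsilon/2$.

**The budget terms.** We may assume $k\le M/2$. A larger $k$ can be replaced by $\lfloor M/2\rfloor$, which loses at most a factor $27$ in $\varphi_k/R_k^2$. Call clients $1,\dots,k$ *scarce* and the others *ordinary*. Write $R=R_k$, so there are at most $kR$ scarce visits.

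*Step 1: the instance.* Put

$$
\rho=\frac k{M-k},\qquad a=\min\Big\{\frac1\rho,\frac\kappa4\Big\},\qquad g=\frac{\zeta_*}{\sqrt{2\rho}}.
$$

Let $U=\mathbb R^k$, with the inner product defined by

$$
\|u\|^2=g^2\Big(\sum_iu_i^2+\Big(\sum_iu_i\Big)^2\Big).
$$

Gradients are taken in this inner product, so the instance is isometric to one in standard coordinates. For a scarce client, $v_m$ is the $m$-th coordinate vector and $a_m=a$. For an ordinary client, $v_m=-\mathbf 1/(M-k)$ and $a_m=1$. The $v_m$ sum to zero, and their mean square norm is at most $2g^2\rho=\zeta_*^2$.

Define

$$
\chi=g\min\Big\{\rho^2\sqrt a,\ \frac\rho{\sqrt k}\Big\},\qquad
\epsilon=\min\Big\{\frac{2D}{\sqrt\kappa},\ \frac\chi{2^{13}\mu R}\Big\},
$$

$$
\beta=\frac{\mu\chi}{16\rho^2},\qquad
\tau=\frac{2\mu\epsilon}\rho,\qquad
\delta=\frac{\tau^2}\beta=\frac{64\mu\epsilon^2}\chi.
$$

Then

$$
\chi^2=\frac{\zeta_*^2}2\min\Big\{\rho^2,\ \frac{\kappa\rho^3}4,\ \frac1{M-k}\Big\}\ge\frac{\zeta_*^2\varphi_k}8.
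$$

It therefore suffices to prove $s\ge\epsilon/2$ throughout the pool.

*Step 2: two one-step estimates.* Let

$$
N_1(u)=\Big(\sum_iu_i\Big)_+,\qquad N_2(u)=\sum_i(-u_i)_+,\qquad N=\max\{N_1,N_2\}.
$$

Each $N_j$ is sublinear, so $N_j(u^+)\le qN_j(u)+\eta N_j(v_m)$. It follows that

$$
N_j(u^+)^2\le qN_j(u)^2+2\eta N_j(v_m)N_j(u^+).
$$

The pair $(N_1(v_m),N_2(v_m))$ is $(1,0)$ for scarce clients and $(0,\rho)$ for ordinary ones. Also $N_1(u)\le\|u\|/g$ and $N(u)\le\sum_i|u_i|\le\sqrt k\|u\|/g$. The choice of $\beta$ thus gives, for every client,

$$
\beta N(u^+)^2\le q\beta N(u)^2+\tfrac18\eta\mu\sqrt{a_m}\,\|u^+\|. \tag{8}
$$

Next let $A(u)=\Lambda+\psi(u)$, where $\Lambda\le\epsilon$ and $\psi$ is linear with coefficients in $[-3\tau,3\tau]$. Since $R\ge\kappa$, we have $24L\epsilon\le\chi\le g\rho/\sqrt k$. Hence $L|\psi(u)|\le\mu\|u\|/4$. Using $|1-\eta\alpha-q|\le\eta L$, we obtain

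$$
A(u^+)\le qA(u)+\tfrac14\eta\mu\|u\|+\eta\big(2\mu a_m\epsilon+\psi(v_m)\big). \tag{9}
$$

*Step 3: the barriers.* For $V\subseteq\{1,\dots,k\}$ with $|V|\le k/2$, define the convex functions

$$
P_\Lambda(u)=\Lambda-\tau\sum_iu_i+\beta N(u)^2,
$$

$$
A_{\Lambda,V}(u)=\Lambda+5\delta-\tau\sum_iu_i+4\tau\sum_{i\notin V}u_i,
$$

and $B_{\Lambda,V}=\max\{P_\Lambda,A_{\Lambda,V}\}$. Suppose $\Lambda+5\delta\le\epsilon$. Estimates (8) and (9) give three facts.

1. $P_\Lambda$ is a barrier for every scarce client, because $2\mu a\epsilon-\tau\le0$.
2. For an ordinary client, $P_\Lambda$ satisfies (7) whenever $\|u^+\|\ge32\epsilon$. In this case the last term of (9) is $4\eta\mu\epsilon\le\eta\mu\|u^+\|/8$.
3. $A_{\Lambda,V}$ is a barrier for the clients in $V$, for which $\psi(v_m)=-\tau$. It is also a barrier for ordinary clients, for which $\psi(v_m)\le\tau\rho-2\tau\rho=-2\mu\epsilon$.

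Observe that

$$
-N(u)\le\sum_{i\notin V}u_i\le2N(u). \tag{10}
$$

If $P_\Lambda(u^+)\ge A_{\Lambda,V}(u^+)$, then (10) gives $\beta N(u^+)^2+4\tau N(u^+)\ge5\tau^2/\beta$. This forces $N(u^+)\ge\tau/\beta$, and so

$$
\|u^+\|\ge\frac{g\tau}{\beta\sqrt k}\ge32\epsilon.
$$

For ordinary clients and clients in $V$, whichever function attains the maximum at $u^+$ therefore satisfies (7). Hence $B_{\Lambda,V}$ is a barrier for all these clients.

Moreover, (10) and $8\tau N\le\beta N^2+16\delta$ imply

$$
P_\Lambda\le B_{\Lambda,V}\le P_{\Lambda+21\delta}. \tag{11}
$$

*Step 4: counting phases.* List the visits in the order in which their results enter the pool. Close a phase at every $(\lfloor k/2\rfloor+1)$-th scarce visit. There are at most $2R+1$ phases.

Suppose the pool satisfies $s\ge P_{\Lambda+21\delta}(u)$ at the start of a phase, with $\Lambda+21\delta\le\epsilon$. Let $V$ consist of the scarce clients visited in the phase, not counting its closing visit. Then $|V|\le k/2$.

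By (11), the pool satisfies $s\ge B_{\Lambda,V}(u)$. Lemma 3 and convexity preserve this until the closing visit. The pool then satisfies $s\ge P_\Lambda(u)$, and by fact 1 the closing visit preserves that inequality. Each phase thus lowers the level by at most $21\delta$.

Initially $s\ge\epsilon=P_\epsilon(0)$. Since $P_\Lambda\ge\Lambda-\tau N+\beta N^2\ge\Lambda-\delta/4$, every pool model has

$$
s\ge\epsilon-21(2R+1)\delta-\frac\delta4\ge\epsilon-64R\delta\ge\frac\epsilon2.
$$

This completes the proof. ∎

### B.4 Proof of Theorem 3

Take $U=\mathbb R$ and all $a_m=1$. Let $b=\zeta_*/\sqrt{M-1}$, $v_1=(M-1)b$, and $v_m=-b$ for $m>1$. These have sum zero and mean square $\zeta_*^2$. Set

$$
\epsilon=\min\Big\{\frac{2D}{\sqrt\kappa},\ \frac b{2^{13}\mu R}\Big\},\qquad
\tau=\frac{4\mu\epsilon}b,\qquad r=64\epsilon.
$$

Lemma 4 applies to every client, and $\tau r\le\epsilon$.

Consider a maximal run of stages that avoid client 1, starting with $s\ge\Lambda$, where $\Lambda\le\epsilon$. By Lemma 4(a), both

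$$
B_1(u)=\Lambda+\tau\big(2r-|u-r|\big)_+
\quad\text{and}\quad
B_2(u)=\Lambda-4\tau r+\tau(u+r)_+
$$

are barriers for every client $m>1$.

While the global model has $u\ge3r$, it satisfies $s\ge\Lambda=B_1(u)$. All results started from it then have $s\ge\Lambda$, and so does the next global model. As soon as the global model has $u<3r$, it satisfies $s\ge B_2(u)$. Since $B_2$ is convex, this persists for the rest of the run. The run therefore lowers the guaranteed level of $s$ by at most $4\tau r$.

By Lemma 4(b), a stage that uses client 1 lowers the level by at most $2\tau r$. There are at most $R$ such stages and at most $R+1$ runs. The total loss is at most

$$
10R\tau r=\frac{2560R\mu\epsilon^2}b\le\frac\epsilon2.
$$

Every pool model therefore has $s\ge\epsilon/2$, which proves the theorem. ∎
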